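# Hermite series plug-in bandwidths with an unrestricted number of terms: exact conditions for consistency and efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hermite series plug-in bandwidths of Tenreiro (2020) choose their number of terms by weighted cross-validation inside a deterministic window, and their asymptotic theory uses only the window. We determine what the two criteria achieve when the window is removed. Let the kernel be Gaussian and let the density $f$ have two square integrable derivatives. The criterion based on the Hermite estimator of $f$ gives a consistent first-order bandwidth if and only if $\int_{|x|>t}f^2=o(t^{-4})$ and $f$ is not a polynomial multiple of $e^{-x^2/2}$. It therefore fails at both the standard normal and the Cauchy density. The criterion based on the kernel estimator, with a weight $\gamma<1$, fails whenever $f$ is not such a multiple. Cross-validating $f''$ instead gives consistency for every $f$ in the class. For $\gamma<1$, the resulting estimator of $\int f''^2$ is efficient if and only if $\int_{|x|>t}\{f''(x)^2+x^4|\varphi(x)|^2\}dx=o(t^{-5})$, where $\varphi$ is the characteristic function. Under this condition the second-order bandwidth has the optimal root-$n$ limit law. For ordinary cross-validation the condition is sufficient but not necessary.

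**Keywords:** Bandwidth selection; Hermite series; weighted cross-validation; quadratic functionals; maxisets.

**AMS Subject Classification:** 62G07; 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be an independent sample from an unknown density $f$ on $\mathbb R$, and consider the kernel estimator
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),$$
where $K_h=K(\cdot/h)/h$ and $K$ is the standard normal density. Let $h_0$ minimise its mean integrated square error (MISE). Write $\|\cdot\|$ for the $L_2$ norm, $k_0=\|K\|^2$ and $\theta_r=\|f^{(r)}\|^2$. A direct plug-in selector estimates one of the two approximations of $h_0$ given by
$$h_1=\Big(\frac{k_0}{n\theta_2}\Big)^{1/5},\qquad h_2=h_1\Big(1+\frac{3\theta_3}{20\theta_2}h_1^2\Big).\tag{1}$$

Tenreiro (2020) estimates $\theta_r$ by summing the squares of the first $m+1$ empirical Hermite coefficients of $f^{(r)}$. He selects $m$ by cross-validating either the final kernel estimator or the Hermite series estimator of $f$. Both criteria contain a weight $\gamma\in(0,1]$, an idea that goes back to Hart (1985), and both are minimised over the window
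$$\lfloor0.2\,n^{1/6}\rfloor\le m\le\lfloor80\,n^{1/6}\rfloor .$$

His limit theorems hold for every rule with values in this window, so they give no information on the criteria. Yet at realistic sample sizes the window is a weak constraint. Its lower end is 0 or 1 for all $n<10^6$. At its upper end, with $n=10^6$, the leading bias term $(2m)^{5/2}/(5\pi n)$ is about thirty times the value of $\theta_2$ for the standard normal density.

This paper asks for which densities the criteria work on their own. Assuming only that $f$ has two square integrable derivatives, we find that the Hermite criterion loses consistency in exactly two ways. Heavy tails make it select too many terms, however smooth $f$ is. A finite Hermite expansion lets it select too few. The kernel criterion with $\gamma<1$ is inconsistent whenever the expansion is infinite.

All these failures disappear if one cross-validates the estimator of $f''$. For this rule with $\gamma<1$ we characterise the densities at which $\theta_2$ is estimated at a given polynomial rate up to $n^{-1/2}$, and those at which it is estimated efficiently. The main difficulty is necessity, because the estimator has two biases of opposite signs. We show that a weight $\gamma<1$ prevents their cancellation from enlarging these sets, whereas $\gamma=1$ does not.

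The closest earlier results are those of Chiu (1992) and Wu (1995). They select a cut-off for the empirical characteristic function by forms of cross-validation and obtain root-$n$ behaviour for sufficiently smooth densities. Wu also obtains exact rates in terms of smoothness. To our knowledge, no characterisation of the densities at which such a rule is consistent or efficient has been given.

Several ingredients come from other work. Cross-validation for derivatives is due to Härdle, Marron and Wand (1990). Data-driven truncation of orthogonal series, for estimating the function itself, is studied by Hall (1987) and by Comte, Duval and Sacko (2020), who treat Hermite estimators of derivatives. Autin et al. (2010) describe maxisets of model selection through a deterministic penalised risk, as we do, but for the $L_2$ loss in white noise, where the two errors add. Bias cancellation for $\theta_r$ is the idea of Jones and Sheather (1991). Bandwidths built on short Hermite expansions appear in Hjort (1999).

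Section 2 describes the selected number of terms. Section 3 gives the exact conditions for estimating $\theta_r$, $r\ge1$, and Section 4 applies them to bandwidths. Section 5 treats Student and gamma densities, and Section 6 contains the proofs. All results are asymptotic, with $f$ fixed.

## 2. The unrestricted selection of $m$

Let $\psi_0,\psi_1,\dots$ be the orthonormal Hermite functions, with $\psi_0(x)=\pi^{-1/4}e^{-x^2/2}$. Let $\mathscr W^r$ be the Sobolev space of functions with square integrable weak derivatives up to order $r$. We always assume that $f\in\mathscr W^r$ for an integer $r\ge1$, so $f$ is bounded. We denote by $\mathscr P$ the set of densities of the form $P(x)e^{-x^2/2}$ with $P$ a polynomial.

For $0\le q\le r$, the coefficient $a_{q,k}=\int f^{(q)}\psi_k$ has the unbiased estimator $\hat a_{q,k}=(-1)^qn^{-1}\sum_i\psi_k^{(q)}(X_i)$. Put
$$\hat\theta_{q,m}=\sum_{k\le m}\hat a_{q,k}^2,\qquad V_{q,m}=\frac1n\sum_{i=1}^n\sum_{k\le m}\psi_k^{(q)}(X_i)^2,\qquad \tilde\theta_{q,m}=\frac{n\hat\theta_{q,m}-V_{q,m}}{n-1}.$$
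The last statistic is unbiased for $\sum_{k\le m}a_{q,k}^2$. For $0<\gamma\le1$, let $\hat m_{q,\gamma}$ be the smallest minimiser, over **all** integers $m\ge0$, of
$$\hat H_{q,\gamma}(m)=\frac{V_{q,m}}n-\gamma\Big(1+\frac1n\Big)\tilde\theta_{q,m}.$$
Tenreiro's Hermite criterion is the case $q=0$.

The corresponding deterministic quantities are
$$B_q(m)=\sum_{k>m}a_{q,k}^2,\qquad v_q(m)=\frac{(2m)^{q+1/2}}{\pi(2q+1)},\qquad R_q(m,\lambda)=B_q(m)+\lambda v_q(m).$$
For $\lambda>0$, let $G_q(\lambda)=\min_mR_q(m,\lambda)$, and let $m_q(\lambda)$ be the smallest minimiser. Throughout, $\lambda_n=1/(\gamma n)$.

**Theorem 1.** *Let $f\in\mathscr W^r$, $0\le q\le r$ and $0<\gamma\le1$. Then $\hat m=\hat m_{q,\gamma}$ exists almost surely for each $n\ge2$.*

*(a) If $f\notin\mathscr P$, then $R_q(\hat m,\lambda_n)/G_q(\lambda_n)\xrightarrow{p}1$ and, for every $\rho>1$,*
$$\mathrm P\big(\rho^{-1}m_q(\rho\lambda_n)\le\hat m\le\rho\,m_q(\lambda_n/\rho)\big)\to1.\tag{2}$$

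*(b) If $f\in\mathscr P$, then $\hat m=O_p(1)$ and $\mathrm P(B_q(\hat m)=0)\to1$.*

## 3. Automatic Hermite series estimators of $\theta_r$

We call an estimator $\hat\theta$ of $\theta_r$ *efficient* at $f$ if $f\in\mathscr W^{2r}$ and
$$\hat\theta-\theta_r=\Lambda_{r,n}+o_p(n^{-1/2}),\qquad\Lambda_{r,n}=\frac2n\sum_{i=1}^n\big\{(-1)^rf^{(2r)}(X_i)-\theta_r\big\}.$$
It then attains the information bound of Bickel and Ritov (1988). With $\varphi$ the characteristic function of $f$, our conditions involve
$$T_q(t)=\int_{|x|>t}\big\{f^{(q)}(x)^2+x^{2q}|\varphi(x)|^2\big\}\,dx,\qquad t\to\infty.$$

We begin with Tenreiro's criterion and allow a fixed number $\ell$ of extra terms. His proposal has $\ell=0$.

**Theorem 2.** *Let $f\in\mathscr W^r$, $r\ge1$. Fix an integer $\ell\ge0$ and put $\hat\theta^{\gamma}=\hat\theta_{r,\hat m_{0,\gamma}+\ell}$, for $0<\gamma\le1$.*

(a) Consistency. *For each $\gamma$, we have $\hat\theta^\gamma\xrightarrow{p}\theta_r$ if and only if*
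$$\int_{|x|>t}f^2=o(t^{-2r})\tag{3}$$
*and at least one of the conditions $f\notin\mathscr P$, $\ell\ge r$ holds.*

(b) Efficiency. *Assume either that $\ell\ge r$, or that $f\notin\mathscr P$ and $B_0(m-1)=O(B_0(m))$. Then the following are equivalent:*

*(i) $\hat\theta^\gamma$ is efficient for every $\gamma$;*

*(ii) $\hat\theta^\gamma$ is efficient for two distinct values of $\gamma$;*

*(iii) $T_0(t)=o(t^{-4r-1})$.*

Next we cross-validate the derivative that appears in the functional.

**Theorem 3.** *Let $f\in\mathscr W^r$, $r\ge1$, and put $\hat\theta=\hat\theta_{r,\hat m_{r,\gamma}}$.*

(a) Consistency. *For $0<\gamma\le1$, we have $\hat\theta\xrightarrow{p}\theta_r$.*

(b) Rates of convergence. *For $0<\gamma<1$ and $0<p\le r+1/2$,*
$$\hat\theta-\theta_r=O_p\big(n^{-p/(p+r+1/2)}\big)\iff T_r(t)=O(t^{-2p}).$$

(c) Efficiency. *For $0<\gamma<1$, $\hat\theta$ is efficient if and only if $T_r(t)=o(t^{-2r-1})$.*

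*The conditions in (b) and (c) remain sufficient for $\gamma=1$.*

**Remark 1.** Theorem 5 shows that one value of $\gamma$ would not suffice in Theorem 2(b)(ii), and that necessity in Theorem 3(c) fails for $\gamma=1$.

**Remark 2.** Densities in Tenreiro's class $\mathscr D_{r,p}$ have $x^pf^{(r)}$ and $f^{(r+p)}$ in $L_2$, so $T_r(t)=o(t^{-2p})$. For $1\le p\le r$ he obtains the exponent $p/(p+r+5/6)$ with a window that depends on $p$, and he obtains efficiency for $p\ge r+1$. Theorem 3 improves both results without using a window or knowing $p$. Other estimators are efficient for smoothness above $2r+1/4$ (Bickel and Ritov, 1988). The present rule does not reach that bound: for $\gamma<1$ its exact threshold is $2r+1/2$.

## 4. Plug-in bandwidth selectors without a window

Define $\hat h_{1,m}$ and $\hat h_{2,m}$ by substituting $\hat\theta_{2,m}$ for $\theta_2$ and $\hat\theta_{3,m+1}$ for $\theta_3$ in (1). These are Tenreiro's bandwidths, except for one extra term in the estimator of $\theta_3$. His kernel criterion is
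$$\hat W_\gamma(h)=\frac{k_0}{nh}+\frac{\gamma}{n(n-1)}\sum_{i\ne j}J_h(X_i-X_j),\qquad J=(1-n^{-1})K*K-2K.$$
Let $\hat m_{W,\gamma}$ be the smallest minimiser of $\hat W_\gamma(\hat h_{1,m})$ over all $m\ge0$.

**Theorem 4.** *Let $f\in\mathscr W^2$ and $0<\gamma\le1$.*

*(a) For $M=\hat m_{0,\gamma}$, we have $\hat h_{1,M}/h_0\xrightarrow{p}1$ if and only if $f\notin\mathscr P$ and $\int_{|x|>t}f^2=o(t^{-4})$.*

*(b) For $M=\hat m_{W,\gamma}$, with $\gamma<1$ and $f\notin\mathscr P$, there is $\eta>0$ such that $\mathrm P(|\hat h_{1,M}/h_0-1|\le\eta)\to0$.*

*(c) For $M=\hat m_{2,\gamma}$, we always have $\hat h_{1,M}/h_0\xrightarrow{p}1$. If $T_2(t)=o(t^{-5})$, then*
$$n^{1/2}\Big(\frac{\hat h_{2,M}}{h_0}-1\Big)\xrightarrow{d}N\Big(0,\frac{4\operatorname{Var}f^{(4)}(X_1)}{25\,\theta_2^2}\Big).\tag{4}$$
*The limit (4) also holds for $M=\hat m_{0,\gamma}+2$ if $T_0(t)=o(t^{-9})$.*

**Remark 3.** The variance in (4) is the optimal one of Fan and Marron (1992). At the standard normal density, the proof of Theorem 2 gives $\liminf\mathrm P(\hat m_{0,\gamma}=0)>0$. Since $a_{2,0}^2=\theta_2/3$ for this density, the bandwidth in (a) is asymptotically $3^{1/5}h_0$ on that event.

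## 5. Student and gamma densities

**Theorem 5.** *Fix $0<\gamma\le1$ and an integer $\ell\ge0$.*

*(a) Let $f$ be the Student density with $\nu>0$ degrees of freedom, and let $\kappa=\lim_{x\to\infty}x^{\nu+1}f(x)$. Then*
$$\hat\theta_{2,\hat m_{0,\gamma}+\ell}-\theta_2=\frac{(2\pi\gamma\kappa^2n)^{5/(2\nu+2)}}{5\pi n}\,(1+o_p(1))+\Lambda_{2,n}+o_p(n^{-1/2}),$$
*whereas $\hat\theta_{2,\hat m_{2,\gamma}}$ is efficient for every $\nu>0$.*

*(b) For the gamma density $f(x)=x^4e^{-x}/24$, $x>0$,*
$$\hat\theta_{2,\hat m_{2,\gamma}}-\theta_2=-\frac{1-\gamma}{5\pi\sqrt{\gamma n}}+\Lambda_{2,n}+o_p(n^{-1/2}).$$

*(c) Let $f$ be the mixture giving weight $\omega\in(0,1]$ to the density in (b) and weight $1-\omega$ to the Student density with $\nu=4$. Then $\hat\theta_{2,\hat m_{0,\gamma}+\ell}$ is efficient if and only if*
$$\gamma=\frac{\omega^2}{\omega^2+288\pi(1-\omega)^2}.$$

Part (a) gives five regimes for $\hat h=\hat h_{1,\hat m_{0,\gamma}}$, although every Student density is analytic.

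| Degrees of freedom | Behaviour in probability |
|---|---|
| $\nu<3/2$ | $\hat h$ has order $n^{-1/(2\nu+2)}$, which is $n^{-1/4}$ for the Cauchy law |
| $\nu=3/2$ | $\hat h/h_1$ tends to a constant in $(0,1)$ |
| $3/2<\nu<4$ | $\hat h/h_1-1$ is negative, of order $n^{-(2\nu-3)/(2\nu+2)}$ |
| $\nu=4$ | $\hat h/h_1-1$ has order $n^{-1/2}$, with a negative asymptotic bias |
| $\nu>4$ | $\hat h/h_1-1=-\Lambda_{2,n}/(5\theta_2)+o_p(n^{-1/2})$ |

## 6. Proofs

The letter $C$ denotes constants that do not depend on $n$ or $m$. We omit the index $q$ when it is fixed. Let $\Pi_m$ be the projection on the span of $\psi_0,\dots,\psi_m$. Let $\mathcal F$ be the unitary Fourier transform, which commutes with $\Pi_m$, and let $\mathcal H=x^2-d^2/dx^2$, so that $\mathcal H\psi_k=(2k+1)\psi_k$.

The recurrences
$$\sqrt2\,\psi_k'=\sqrt k\,\psi_{k-1}-\sqrt{k+1}\,\psi_{k+1},\qquad\sqrt2\,x\psi_k=\sqrt k\,\psi_{k-1}+\sqrt{k+1}\,\psi_{k+1}$$
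give
$$\|g^{(j)}\|+\|x^jg\|\le C(m+1)^{j/2}\|g\|\quad\text{if }g=\Pi_mg,\tag{5}$$
$$B_{q+j}(m+j)\le C\sum_{k>m}k^ja_{q,k}^2\quad\text{if }f\in\mathscr W^{q+j}.\tag{6}$$
Since $f$ is bounded, (5) implies
$$\mathrm E\Big(\sum_{k\le m}c_k\psi_k^{(q)}(X_1)\Big)^2\le C(m+1)^q\sum_{k\le m}c_k^2.\tag{7}$$

The function $G$ is bounded, concave and nondecreasing, with $G(0+)=0$ and $G'(\lambda)=v(m(\lambda))$ almost everywhere. The function $m(\lambda)$ is nonincreasing and vanishes for large $\lambda$.

If $B_q(m)=0$ for some $m$, then $u^q\mathcal Ff(u)$ is a polynomial times $e^{-u^2/2}$. As $\mathcal Ff$ is bounded, this forces $f\in\mathscr P$. Hence, as $\lambda\to0$, we have $m(\lambda)\to\infty$ and $G(\lambda)/\lambda\to\infty$ when $f\notin\mathscr P$. When $f\in\mathscr P$, $m(\lambda)$ is bounded and $G(\lambda)=O(\lambda)$.

Finally,
$$\hat\theta_m-\theta=-B(m)+2L_m+Z_m,\qquad L_m=\sum_{k\le m}a_k(\hat a_k-a_k),\quad Z_m=\sum_{k\le m}(\hat a_k-a_k)^2,\tag{8}$$
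and $L_m^2\le\theta Z_m$.

### 6.1. Proof of Theorem 1

We first control (8) for all $m$ at once.

**Proposition 1.** *For any $\epsilon,\eta>0$ there is a constant $w$ such that, for every $n\ge2$, with probability at least $1-\eta$ and for all $0\le m\le m'$,*
$$|nZ_m-v(m)|+|V_m-v(m)|\le\epsilon v(m)+w,\tag{9}$$
$$n(L_{m'}-L_m)^2\le\{B(m)-B(m')\}\{\epsilon v(m')+w\}.\tag{10}$$

*Proof.* Put $\Omega_m(x)=\sum_{k\le m}\psi_k^{(q)}(x)^2$. This is the supremum of $g^{(q)}(x)^2$ over unit vectors $g=\Pi_mg$. The inequality $u(x)^2\le\|u\|\|u'\|$ and (5) give $\Omega_m(x)\le Cv(m)$ for all $x$ and all $m\ge1$.

For fixed $x$ we have (Szegő, 1975, formula (8.22.8))
$$\psi_k(x)=\pi^{-1/2}(2/k)^{1/4}\{\cos(x\sqrt{2k+1}-k\pi/2)+o(1)\}.$$
Iterating $\psi_k'=\sqrt{2k}\,\psi_{k-1}-x\psi_k$ gives $\psi_k^{(q)}(x)=(2k)^{q/2}\{\psi_{k-q}(x)+o(k^{-1/4})\}$. Consecutive phases differ by $\pi/2+o(1)$, so
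$$\psi_k^{(q)}(x)^2+\psi_{k+1}^{(q)}(x)^2\sim(2/\pi)(2k)^{q-1/2}.$$
Therefore $\Omega_m(x)/v(m)\to1$ for every $x$.

Let $Y_{i,m}$ be the centred vector with coordinates $(-1)^q\psi_k^{(q)}(X_i)-a_k$, $k\le m$. Then $nZ_m=V'_m+Q_m$, where
$$V'_m=\frac1n\sum_i|Y_{i,m}|^2,\qquad Q_m=\frac1n\sum_{i\ne i'}Y_{i,m}\cdot Y_{i',m}.$$
The norm $|Y_{i,m}|$ differs from $\Omega_m(X_i)^{1/2}$ by at most $\theta^{1/2}$. The triangle inequality and dominated convergence give
$$\sup_n\mathrm E\sup_{m\ge N}\frac{|V_m-v(m)|+|V_m'-v(m)|}{v(m)}\to0\qquad(N\to\infty).$$
Applying (7) conditionally on $X_1$ gives, for $m\ge1$,
$$\mathrm EQ_m^2\le2\mathrm E(Y_{1,m}\cdot Y_{2,m})^2\le Cm^q\,\mathrm E|Y_{1,m}|^2\le Cv(m)^2m^{-1/2}.$$
Again by (7), for $m<m'$,
$$n\mathrm E(L_{m'}-L_m)^2\le C\{B(m)-B(m')\}\,v(m')\,(m')^{-1/2}.$$

Fix $\delta\in(0,1/2)$ and let $\tau_j=\lceil(1+\delta)^j\rceil$. Since $\sum_j\tau_j^{-1/2}<\infty$, Markov's inequality provides an arbitrarily large $j_0$, not depending on $n$, such that with probability at least $1-\eta$ the following hold for all $m\ge\tau_{j_0}$ and $j\ge j_0$:
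$$|V_m-v(m)|+|V'_m-v(m)|\le\delta v(m),\qquad|Q_{\tau_j}|\le\delta v(\tau_j),$$
$$n(L_{\tau_{j+1}}-L_{\tau_j})^2\le\delta\{B(\tau_j)-B(\tau_{j+1})\}\{v(\tau_{j+1})-v(\tau_j)\}.$$

We work on this event, and $C$ now depends only on $q$. Monotonicity of $Z_m$ gives $|nZ_m-v(m)|\le C\delta v(m)$ for $m\ge\tau_{j_0}$. For smaller $m$, both $nZ_m$ and $V_m$ are at most $2v(\tau_{j_0})$. This proves (9) when $\delta$ is small.

For (10), cut $(m,m']$ at the points $\tau_j$, $j\ge j_0$. Each piece $I$ satisfies
$$n\Big(\sum_{k\in I}a_k(\hat a_k-a_k)\Big)^2\le w_I\sum_{k\in I}a_k^2,$$
with the following values of $w_I$.

- For a whole cell $(\tau_j,\tau_{j+1}]$, take $w_I=\delta\{v(\tau_{j+1})-v(\tau_j)\}$.
- For each of the at most two incomplete cells, Cauchy–Schwarz allows $w_I=n(Z_{\tau_{j+1}}-Z_{\tau_j})\le C\delta v(m')$.
- For the piece below $\tau_{j_0}$, Cauchy–Schwarz allows $w_I=2v(\tau_{j_0})$.

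Thus $\sum_Iw_I\le C\delta v(m')+2v(\tau_{j_0})$. Cauchy–Schwarz over the pieces proves (10). ∎

*Proof of Theorem 1.* The criterion is a positive multiple of
$$\Gamma(m)=\frac{c_nV_m}n-\hat\theta_m,\qquad c_n=1+\frac{n-1}{\gamma(n+1)}.$$
For fixed $n$, (8) and (9) show that $V_m\sim n\hat\theta_m\sim v(m)$ almost surely as $m\to\infty$. Hence $\Gamma(m)\to\infty$, and $\hat m$ exists.

For $m\le m'$ put $D=B(m)-B(m')$ and $\Delta=v(m')-v(m)$. We combine Proposition 1 with $c_n\to1+1/\gamma$ and the inequality $2\sqrt{xy}\le\sqrt\epsilon\,x+y/\sqrt\epsilon$. After renaming $\epsilon$ and $w$, for large $n$ we have, with probability at least $1-\eta$ and for all $m\le m'$,
$$|\Gamma(m')-\Gamma(m)-(\lambda_n\Delta-D)|\le\epsilon\{D+\lambda_nv(m')\}+w\lambda_n.\tag{11}$$
Comparing $\hat m$ with $m(\lambda_n)$ gives
$$(1-\epsilon)R(\hat m,\lambda_n)\le(1+\epsilon)G(\lambda_n)+w\lambda_n.$$
This proves (b) and the first assertion of (a).

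If $m=\hat m<m'=m(\rho\lambda_n)$, then $D\ge\rho\lambda_n\Delta$, and (11) gives
$$\{(1-\epsilon)\rho-1\}\Delta\le\epsilon v(m')+w.$$
If $m=m(\lambda_n/\rho)<m'=\hat m$, then $D\le\lambda_n\Delta/\rho$, and (11) gives
$$\{1-(1+\epsilon)/\rho\}\Delta\le\epsilon v(m')+w.$$
In both cases $m'$ is bounded below by a deterministic sequence tending to infinity. Since $\epsilon$ is arbitrary, $\Delta/v(m')$ is arbitrarily small for large $n$, and (2) follows. ∎

### 6.2. Proofs of Theorems 2 and 3

We need a deterministic proposition and an expansion of the error.

**Proposition 2.** *Let $p>0$ and $\alpha=p/(p+q+1/2)$. The following are equivalent as $t,m\to\infty$ and $\lambda\to0$, and remain so with $O$ in place of $o$:*

*(i) $T_q(t)=o(t^{-2p})$;*

*(ii) $B_q(m)=o(m^{-p})$;*

*(iii) $G_q(\lambda)=o(\lambda^\alpha)$;*

*(iv) $m_q(\lambda)=o(\lambda^{-\alpha/p})$.*

*Proof.* For (ii)⇒(iii), evaluate $R$ at $m=\lceil c\lambda^{-\alpha/p}\rceil$, with $c>0$ arbitrary. The inequality $\lambda v(m(\lambda))\le G(\lambda)$ gives (iii)⇒(iv), and integration of $G'$ gives the converse. The same inequality shows that
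$$G(\lambda)\le\lambda v(k)\ \Longrightarrow\ m(\lambda)\le k\ \Longrightarrow\ B(k)\le G(\lambda).\tag{12}$$
Taking $\lambda=ck^{-p/\alpha}$, with $c$ a large constant, proves (iii)⇒(ii).

Put $g=f^{(q)}$ and $e(t)=\|g1_{|x|>t}\|+\|(\mathcal Fg)1_{|x|>t}\|$, so that $e(t)^2\asymp T_q(t)$. Fix an integer $N>p$. Applying (5) to the blocks $(\Pi_{2^{j+1}}-\Pi_{2^j})g$ and to their Fourier transforms gives
$$e(t)\le Ct^{-N}+C\sum_{j\ge0}\min(1,2^{j/2}/t)^NB(2^j)^{1/2}.$$
Hence (ii)⇒(i).

For the converse, take a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. Put $\chi_t=\chi(\cdot/t)$ and $S_tg=\chi_t\mathcal F^{-1}(\chi_t\mathcal Fg)$. Then $\|g-S_tg\|\le e(t)$. The smooth function $u_t=S_{2t}g-S_tg$ is supported in $[-4t,4t]$ and has norm at most $2e(t)$.

Its Fourier transform is a difference of convolutions of $\mathcal F\chi_{2t}$ and $\mathcal F\chi_t$ with functions supported in $[-4t,4t]$ and of norm at most $\|g\|$. Since $\mathcal F\chi_t(z)=t\mathcal F\chi(tz)$ and $\mathcal F\chi$ decreases rapidly, Young's inequality gives $\|y^j1_{|y|>8t}\mathcal Fu_t\|=O(t^{-N})$ for every $j$. Consequently, for $t\ge1$,
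$$\|x^iu_t^{(j)}\|\le Ct^{i+j}\{e(t)+t^{-N}\},\qquad\|\mathcal H^Nu_t\|\le Ct^{2N}\{e(t)+t^{-N}\}.$$
As $g=S_1g+\sum_{t=1,2,4,\dots}u_t$, we obtain
$$B(m)^{1/2}\le Cm^{-N}+C\sum_{t=1,2,4,\dots}\min(1,t^2/m)^N\{e(t)+t^{-N}\}.$$
Hence (i)⇒(ii). ∎

**Proposition 3.** *Take $q=r$ and $m_n^*=m_r(\lambda_n)$. For any sequence of random integers $M\ge0$,*
$$\hat\theta_{r,M}-\theta_r=\frac{v_r(M)}n-B_r(M)+2L_{m_n^*}+o_p\big(R_r(M,\lambda_n)+n^{-1/2}\big),\tag{13}$$
*and $L_{m_n^*}=o_p(1)$. Moreover:*

*(a) If $G_r(\lambda)=O(\lambda^{1/2})$, then $f\in\mathscr W^{2r}$ and $2L_{m_n^*}=\Lambda_{r,n}+o_p(n^{-1/2})$.*

*(b) Otherwise $nL_{m_n^*}^2=o_p(A_n)$, where $A_n=\sup_{\lambda\ge\lambda_n}G_r(\lambda)^2/\lambda$.*

*In particular, $\hat\theta_{r,M}$ is efficient whenever*
$$R_r(M,\lambda_n)=o_p(n^{-1/2}).\tag{14}$$

*Proof.* Write $R=R(M,\lambda_n)$. At both $M$ and $m_n^*$, the quantities $B$ and $v/n$ are at most $R$. On the event of Proposition 1, therefore,
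$$|Z_M-v(M)/n|\le\epsilon R+w/n,\qquad(L_M-L_{m_n^*})^2\le R(\epsilon R+w/n).$$
With (8), this proves (13). Also $L_{m_n^*}^2\le\theta_rZ_{m_n^*}=O_p(G(\lambda_n)+1/n)=o_p(1)$.

The variable $L_m$ is the centred sample mean of $g_m=(-1)^r(\Pi_mf^{(r)})^{(r)}$. By (5),
$$\|g_{m'}-g_m\|^2\le Cm^rB(m),\qquad1\le m\le m'\le2m.\tag{15}$$

In case (a), Proposition 2 gives $m^rB(m)=O(m^{-1/2})$. Summing over dyadic blocks shows that $g_m$ converges in $L_2$. Hence $f\in\mathscr W^{2r}$, and the limit is $(-1)^rf^{(2r)}$. Either $m_n^*\to\infty$ or eventually $B(m_n^*)=0$, so $g_{m_n^*}$ has the same limit. As $f$ is bounded, the variance of $2L_{m_n^*}-\Lambda_{r,n}$ is $o(1/n)$, which proves (a).

In case (b), $A_n\to\infty$. Let $1\le k\le m_n^*$. Then $\lambda_nv(k)\le G(\lambda_n)\le(A_n\lambda_n)^{1/2}$, so $\lambda=A_n/v(k)^2$ is at least $\lambda_n$. Thus $G(\lambda)\le(A_n\lambda)^{1/2}=\lambda v(k)$, and (12) gives $B(k)\le A_n/v(k)$. By (15) and dominated convergence,
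$$\|g_{m_n^*}\|\le C+C\sum_{j\ge0}\min(2^{jr},A_n2^{-j/2})^{1/2}=o(A_n^{1/2}).$$
This proves (b).

Finally, (14) forces $G(\lambda)=o(\lambda^{1/2})$, so efficiency follows from (13) and (a). ∎

The necessity proofs choose special sample sizes, by an elementary form of the device known in function theory as Pólya peaks. Let $F\ge0$ be bounded on each interval $[a,\infty)$, $a>0$, with $\limsup_{\lambda\to0}F(\lambda)=c\in(0,\infty]$. Then there is a sequence $\mu_j\to0$ such that
$$F(\mu_j)\to c,\qquad F(\rho\mu_j)\le(1+o(1))F(\mu_j)\quad\text{for every }\rho>1.\tag{16}$$
If $c<\infty$, any sequence attaining the upper limit will do. If $c=\infty$, choose $\mu_j\ge1/j$ with $F(\mu_j)\ge(1-1/j)\sup_{[1/j,\infty)}F$. In that case we also have
$$\sup_{\lambda\ge\mu_j}F(\lambda)\le(1+o(1))F(\mu_j).\tag{17}$$

*Proof of part (a) of Theorem 2.* Write $\hat m=\hat m_{0,\gamma}$ and $M=\hat m+\ell$.

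Suppose first that $f\notin\mathscr P$. Then $M\xrightarrow{p}\infty$, and (13) gives
$$\hat\theta^\gamma-\theta_r=(1+o_p(1))\,v_r(M)/n+o_p(1).$$
Consistency is thus equivalent to $M=o_p(n^{1/(r+1/2)})$. By (2) and the monotonicity of $m_0(\cdot)$, this is equivalent to $m_0(\lambda)=o(\lambda^{-1/(r+1/2)})$. By Proposition 2 it is equivalent to $T_0(t)=o(t^{-2r})$. The part of $T_0$ involving $\varphi$ is $o(t^{-2r})$ because $f\in\mathscr W^r$, which leaves (3).

Now let $f\in\mathscr P$, with a polynomial of degree $d$. Condition (3) holds. By Theorem 1(b) and (13), $\mathrm P(\hat m\ge d)\to1$ and $\hat\theta^\gamma-\theta_r=-B_r(M)+o_p(1)$. Since $B_r(m)=0$ exactly when $m\ge d+r$, we have consistency for $\ell\ge r$. For $\ell<r$, inconsistency will follow from
$$\liminf_n\mathrm P(\hat m\le d)>0.\tag{18}$$
This is an analogue of the behaviour of Akaike's criterion found by Shibata (1976), but here the increments of the criterion are dependent.

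Take $q=0$. For $m>d$ put $s_m=\mathrm E(V_m-V_d)>0$. The proof of Proposition 1 shows that $s_m\sim v_0(m)$. The variables $\sqrt n\,\hat a_k$, $k>d$, converge in finite-dimensional distribution to centred Gaussian variables $\xi_k$. Fix $1<c<1+1/\gamma$ and define
$$E_{n,m}=\Big\{\sum_{d<k\le m}n\hat a_k^2\le cs_m<c_n(V_m-V_d)\Big\},\qquad E_m=\Big\{\sum_{d<k\le m}\xi_k^2\le cs_m\Big\}.$$
On $E_{n,m}$ we have $\Gamma(m)>\Gamma(d)$. The boundaries of the $E_m$ have probability zero. By the law of large numbers and the central limit theorem, the probability of any finite intersection of the $E_{n,m}$ therefore converges to that of the corresponding $E_m$.

By (9),
$$\pi_N=\limsup_n\mathrm P\Big(\bigcup_{m>N}E_{n,m}^c\Big)\to0\qquad(N\to\infty).$$
Fix $N>d$ with $\pi_N\le1/2$. Then $\mathrm P(\bigcap_{N<m\le N'}E_m)\ge1/2$ for all $N'>N$. Also $p_0=\mathrm P(\bigcap_{d<m\le N}E_m)>0$, since this set contains a neighbourhood of the origin.

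The Gaussian correlation inequality (Royen, 2014) states that $\mathrm P(A\cap A')\ge\mathrm P(A)\mathrm P(A')$ for closed symmetric convex sets under a centred Gaussian law. It gives $\mathrm P(\bigcap_{d<m\le N'}E_m)\ge p_0/2$. The left side of (18) is therefore at least $p_0/2-\pi_{N'}$. Letting $N'\to\infty$ proves (18). ∎

*Proof of part (b) of Theorem 2.* Assume (iii) and put $N=\lceil n^{1/(2r+1)}\rceil$. Theorem 1 and Proposition 2, with $p=2r+1/2$, give $R_0(\hat m,\lambda_n)=o_p(N^{-2r-1/2})$. Hence $M=o_p(N)$ and $v_r(M)/n=o_p(n^{-1/2})$.

Under either hypothesis, with probability tending to one, $M\ge r$ and $B_0(M-r)\le CB_0(\hat m)$. Then (6) and $B_0(m)=o(m^{-2r-1/2})$ give
$$B_r(M)\le CN^rB_0(\hat m)+C\sum_{k>N}k^ra_{0,k}^2=o_p(n^{-1/2}).$$
So (14) holds, which proves (i). Clearly (i) implies (ii).

Suppose that (iii) fails, and let $\gamma_1<\gamma_2$. Then $f\notin\mathscr P$ and, by Proposition 2, $F(\lambda)=\lambda^{1/(2r+1)}m_0(\lambda)$ does not tend to zero. Take $\mu_j$ as in (16) and $\rho=(\gamma_2/\gamma_1)^{1/3}$, and consider the sample sizes $n=\lceil\rho/(\gamma_2\mu_j)\rceil$. For these,
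$$\frac1{\gamma_2n}\sim\frac{\mu_j}\rho,\qquad\frac1{\gamma_1n}\sim\rho^2\mu_j.$$
Put $M_i=\hat m_{0,\gamma_i}+\ell$. Using (2) with a constant arbitrarily close to one, and then (16), we obtain
$$M_2\ge(1-o_p(1))\,m_0(\mu_j),\qquad M_1\le\big(\rho^{-1/(2r+1)}+o_p(1)\big)m_0(\mu_j).$$
So there are constants $b<1$ and $b'>0$ such that $M_1\le bM_2$ and $M_2\ge b'n^{1/(2r+1)}$ with probability tending to one.

Apply (8) and Proposition 1 with $q=r$, together with $D-2\sqrt{Dy}\ge-y$. With probability at least $1-\eta-o(1)$,
$$n(\hat\theta^{\gamma_2}-\hat\theta^{\gamma_1})\ge v_r(M_2)-v_r(M_1)-3\epsilon v_r(M_2)-3w.$$
For small $\epsilon$, the right side exceeds a positive multiple of $n^{1/2}$. Two efficient estimators differ by $o_p(n^{-1/2})$, so (ii) fails. ∎

*Proof of Theorem 3.* Take $q=r$ and $\hat m=\hat m_{r,\gamma}$. By Theorem 1, $R(\hat m,\lambda_n)=O_p(G(\lambda_n)+1/n)$. Part (a) now follows from Proposition 3.

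Let $\alpha=p/(p+r+1/2)\le1/2$. If $T_r(t)=O(t^{-2p})$, then $G(\lambda)=O(\lambda^\alpha)$ and $A_n=O(n^{1-2\alpha})$. Every term of (13) is then $O_p(n^{-\alpha})$. If $T_r(t)=o(t^{-2r-1})$, then (14) holds. This proves sufficiency in (b) and (c) for all $\gamma\le1$.

For necessity let $\gamma<1$, and suppose that $F(\lambda)=G(\lambda)/\lambda^\alpha$ has upper limit $c\in(0,\infty]$ at zero. Then $f\notin\mathscr P$. The ratio
$$\beta=\frac{1-\rho^{-\alpha}}{1-\rho^{-1}}$$
tends to $\alpha$ as $\rho\downarrow1$. Since $(1+\gamma)\alpha<1$, we can fix $\rho>1$ with $b=1-(1+\gamma)\beta>0$.

Take $\mu_j$ as in (16) and consider $n=\lceil1/(\gamma\rho\mu_j)\rceil$. Then $\lambda_n\le\rho\mu_j$, $\lambda_n\sim\rho\mu_j$, and
$$G(\mu_j)\le G(\lambda_n)\le(\rho^\alpha+o(1))G(\mu_j).$$
Since $R(\hat m,\mu_j)\ge G(\mu_j)$, Theorem 1(a) gives
$$(\lambda_n-\mu_j)v(\hat m)=R(\hat m,\lambda_n)-R(\hat m,\mu_j)\le(1-\rho^{-\alpha}+o_p(1))G(\lambda_n).$$
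Thus $\lambda_nv(\hat m)\le(\beta+o_p(1))G(\lambda_n)$. Along these sample sizes the truncation bias therefore dominates:
$$B(\hat m)-\frac{v(\hat m)}n=R(\hat m,\lambda_n)-(1+\gamma)\lambda_nv(\hat m)\ge(b+o_p(1))G(\lambda_n).\tag{19}$$

If the condition in (b) fails, then $c=\infty$ by Proposition 2, and $n^\alpha G(\lambda_n)\to\infty$ along the subsequence. By (17) and $2\alpha\le1$,
$$A_n\le(1+o(1))G(\mu_j)^2/\mu_j\le CnG(\lambda_n)^2.$$
Proposition 3(b) gives $L_{m_n^*}=o_p(G(\lambda_n))$. Now (13) and (19) yield $\theta_r-\hat\theta\ge(b+o_p(1))G(\lambda_n)$, so the error is not $O_p(n^{-\alpha})$.

For (c), take $\alpha=1/2$. If the condition fails, then $c>0$. When $c=\infty$ we have just seen that the error is not $O_p(n^{-1/2})$. When $c<\infty$, Proposition 3(a), (13) and (19) give
$$\hat\theta-\theta_r-\Lambda_{r,n}\le-(b+o_p(1))G(\lambda_n),$$
and $G(\lambda_n)\asymp n^{-1/2}$ along the subsequence. In neither case is $\hat\theta$ efficient. ∎

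### 6.3. Proof of Theorem 4

For the Gaussian kernel,
$$\mathrm{MISE}(h)=\frac{k_0}{nh}+\frac1{2\pi}\int\big\{(1-e^{-h^2u^2/2})^2-n^{-1}e^{-h^2u^2}\big\}|\varphi(u)|^2du.$$
The integrated squared bias is increasing in $h$ and is equivalent to $\theta_2h^4/4$ as $h\to0$. Hence $h_0/h_1\to1$. Part (a) and the first assertion of (c) follow from Theorems 2(a) and 3(a).

*Proof of (4).* In both cases considered, the preceding proofs give (14) with $r=2$. Thus $\hat\theta_{2,M}$ is efficient, $f\in\mathscr W^4$, and
$$M=o_p(n^{1/5}),\qquad B_2(M)=o_p(n^{-1/2}),\qquad B_2(m)=o(m^{-5/2}).$$
The equation $\mathrm{MISE}'(h_0)=0$ reads
$$\frac{k_0}{nh_0^2}=\theta_2h_0^3-\tfrac34\theta_3h_0^5+O(h_0^7+h_0/n),$$
so $h_0/h_2=1+O(n^{-3/5})$.

Since $\sum_kk^2a_{2,k}^2<\infty$, (6) and Cauchy–Schwarz give $B_3(M+1)\le CB_2(M)^{1/2}=o_p(n^{-1/4})$. By (9) with $q=3$, we have $Z_{M+1}=o_p(n^{-3/10})$. Therefore (8) gives $\hat\theta_{3,M+1}-\theta_3=o_p(n^{-3/20})$. As $h_1^2=O(n^{-2/5})$,
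$$\hat h_{2,M}/h_2-1=-\Lambda_{2,n}/(5\theta_2)+o_p(n^{-1/2}),$$
and (4) follows. ∎

*Proof of part (b).* Almost surely, $\hat h_{1,m}\to0$ as $m\to\infty$ and $\hat W_\gamma(h)\to\infty$ as $h\to0$. So the minimiser exists.

Write $\hat W_\gamma(h)=k_0/(nh)+\gamma U(h)$, where $\mathrm EU(h)=\mathrm{MISE}(h)-\theta_0-k_0/(nh)$. The statistic $-hU'(h)$ is a U-statistic with kernel $N_h(x-y)$, where $N(x)=(xJ(x))'$. Uniformly in $n$, we have $\|N\|\le C$ and $|\mathcal FN(u)|\le Cu^2$. For $h\asymp n^{-1/5}$, Hoeffding's variance formula gives
$$\operatorname{Var}(hU'(h))\le C\Big(\frac{\|N_h*f\|^2}n+\frac{\|N_h\|^2}{n^2}\Big)\le C\Big(\frac{h^4}n+\frac1{n^2h}\Big)=O(n^{-9/5}).$$
By integration, the oscillation of $U-\mathrm EU$ on any interval $[ah_1,a'h_1]$, $0<a<a'$, is $O_p(n^{-9/10})$. Hence, uniformly for $x$ in compact subsets of $(0,\infty)$,
$$\hat W_\gamma(x^{-1/5}h_1)-\hat W_\gamma(h_1)=\theta_2h_1^4\{\Phi(x)-\Phi(1)+o_p(1)\},\qquad\Phi(x)=x^{1/5}+\tfrac\gamma4x^{-4/5}.$$

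The function $\Phi$ is strictly increasing on $[\gamma,\infty)$. Since $f\notin\mathscr P$, some fixed $m$ has $x_0=1-B_2(m)/\theta_2\in(\gamma,1)$. For this $m$, $\hat h_{1,m}/h_1\xrightarrow{p}x_0^{-1/5}$ and $\Phi(x_0)<\Phi(1)$. If $\eta$ is small, then with probability tending to one $\hat h_{1,m}$ has a smaller criterion value than every $h$ with $|h/h_0-1|\le\eta$. ∎

### 6.4. Proof of Theorem 5

Put $t=\sqrt{2m+2}$, and let $\mathcal D_tu(y)=t^{1/2}u(ty)$ be the unitary dilation.

**Proposition 4.** *Let $b>1/2$. Let $g$ be a smooth complex function with $g^{(j)}(x)=O(|x|^{-b})$ at infinity for every $j$, and $|x|^bg(x)\to c_\pm$ as $x\to\pm\infty$. Then, in $L_2$ as $m\to\infty$,*
$$t^{b-1/2}\mathcal D_t(g-\Pi_mg)\to c_{\operatorname{sign}y}\,|y|^{-b}1_{|y|>1}.$$

*Proof.* The operator $\mathcal D_t\Pi_m\mathcal D_t^{-1}$ is the spectral projection of $y^2-t^{-4}d^2/dy^2$ on the interval $(-1,1)$. These differential operators converge to multiplication by $y^2$ on the Schwartz space, which is a common core.

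Convergence of self-adjoint operators on a common core implies strong convergence of their spectral projections on any bounded open interval whose endpoints are not eigenvalues of the limit (Reed and Simon, 1980, Theorems VIII.25(a) and VIII.24(b)). Thus $\mathcal D_t\Pi_m\mathcal D_t^{-1}$ converges strongly to multiplication by $1_{|y|<1}$.

Take $\chi$ as in Proposition 2 and $0<\delta<1/2$. By dominated convergence,
$$t^{b-1/2}\mathcal D_t\{(1-\chi_{\delta t})g\}\to c_{\operatorname{sign}y}|y|^{-b}(1-\chi_\delta)\quad\text{in }L_2.$$
So $(1-\chi_{\delta t})g$ contributes the stated limit. For the remaining part, if $2N>b$ and $\delta t\ge1$,
$$t^{b-1/2}\|(I-\Pi_m)(\chi_{\delta t}g)\|\le t^{b-1/2-2N}\|\mathcal H^N(\chi_{\delta t}g)\|\le C\delta^{2N-b+1/2},$$
with $C$ independent of $\delta$. Let $\delta\to0$. ∎

*Proof of Theorem 5.* If $B_q(m)\sim At^{-a}$ with $A,a>0$, minimisation of $R_q$ and (2) give
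$$\hat t:=\sqrt{2\hat m_{q,\gamma}}=(\pi aA\gamma n)^{1/(a+2q+1)}(1+o_p(1)).\tag{20}$$
In each case below $B_2(m)=O(m^{-5/2})$, so Proposition 3(a) applies. It remains to evaluate $v_2(M)/n-B_2(M)$ in (13).

(a) Proposition 4, applied to $f$ and $f''$, gives
$$B_0(m)\sim\frac{2\kappa^2}{2\nu+1}t^{-2\nu-1},\qquad B_2(m)=O(t^{-2\nu-5}).$$
For $q=0$, (20) gives $\hat t^{\,2\nu+2}=2\pi\gamma\kappa^2n(1+o_p(1))$. Hence $v_2(M)/n$ is the stated bias, and $B_2(M)$ is of smaller order. Since $B_2(m)=o(m^{-5/2})$, Proposition 2 and Theorem 3 give the last assertion.

(b) Here $\mathcal Ff(u)=(2\pi)^{-1/2}(1+iu)^{-5}$. Proposition 4, applied to $\mathcal Ff$ and $\mathcal F(f'')$, gives
$$B_0(m)\sim\frac{t^{-9}}{9\pi},\qquad B_2(m)\sim\frac{t^{-5}}{5\pi}.$$
For $q=2$, (20) gives $\hat t^{\,10}=\gamma n(1+o_p(1))$. Hence
$$\frac{v_2(M)}n-B_2(M)=\frac{\gamma-1+o_p(1)}{5\pi\sqrt{\gamma n}}.$$

(c) For $\nu=4$ we have $\kappa=12$. By Proposition 4, the normalised remainder $t^{9/2}(I-\Pi_m)g$ of the Student component is asymptotically carried by $\{|x|>t\}$. That of the gamma component equals $\mathcal D_tu+o(1)$ for a fixed $u\in L_2$, so it is asymptotically carried by $\{|x|\le1\}$. The two are therefore asymptotically orthogonal, and
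$$B_0(m)\sim\frac{\omega^2+288\pi(1-\omega)^2}{9\pi}\,t^{-9},\qquad B_2(m)\sim\frac{\omega^2}{5\pi}\,t^{-5}.$$
By (20) with $q=0$, $\hat t^{\,5}$ has exact order $n^{1/2}$ and
$$\frac{v_2(M)}n-B_2(M)=\frac{\gamma\{\omega^2+288\pi(1-\omega)^2\}-\omega^2+o_p(1)}{5\pi\hat t^{\,5}}.$$
This is $o_p(n^{-1/2})$ exactly for the stated value of $\gamma$. ∎
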